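# Exact Scaling of Dirichlet Kernel Matrices on Small Grids in the Single Cluster Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n$ nodes in $\mathbb R^d$ collapse to a point, their geometry prescribes a decay rate for each eigenvalue of the Dirichlet kernel matrix. We ask how large the frequency grid must be for all these rates to be attained. A cluster aligned with the grid can require $n^d$ frequencies. We prove that after almost any linear change of coordinates, $O_d(n)$ frequencies suffice, whatever the geometry of the cluster. In the plane, all but finitely many rotations have this effect, and the optimal grid has $2n+O(\sqrt n)$ frequencies. Both results follow from interpolation theorems that hold for all lower sets of monomials of a given size at once.

**MSC:** 15A18, 41A05, 65T40, 14C20, 14F18.

## 1 Introduction

**Clustered nodes and exact scaling.** Let $d\ge2$, let $\mathcal X\subset\mathbb R^d$ be a set of $n$ nodes, and let $\mathcal S\subset\mathbb R^d$ be a finite set of frequencies. In super-resolution one recovers a measure supported on a small cluster $\epsilon\mathcal X$ from its Fourier transform on $\mathcal S$. Stability is governed by the matrices
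$$U_\epsilon=\big[e^{\imath\epsilon\langle\omega,x\rangle}\big]_{\omega\in\mathcal S,\;x\in\mathcal X},\qquad D_\epsilon(\mathcal X,\mathcal S)=U_\epsilon^*U_\epsilon .$$
The standard sampling set is the grid $\mathcal G_N=\{-N,\dots,N\}^d$, for which $D_\epsilon$ is the Dirichlet kernel matrix.

Diab and Batenkov [4], extending [1], attach to $\mathcal X$ integers $t_0,t_1,\dots$ with sum $n$. They show that the eigenvalues of $D_\epsilon$ fall into groups, the $k$-th of which has $t_k$ members of size $O(\epsilon^{2k})$; see also [23]. We call $\mathcal S$ *exact* for $\mathcal X$ when all these orders are attained.

**The size of the sampling grid.** Lower bounds that apply to arbitrary clusters have been obtained for large grids. The results of [4, Section 5] and [5] take $N$ sufficiently large. The localization method of [18] requires a bandwidth at least proportional to the cluster size. Sauer's hyperbolic cross [21], which makes Prony's method work for all node sets, has about $n\log^{d-1}n$ elements and reaches frequency $n-1$.

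Theorem 4.14 of [4] asserts exactness already for $N$ of order $n^{1/d}$. This fails for nodes on a coordinate axis, which need $2N+1\ge n$ (Remark 3.3). However, the numbers $t_k$ do not change when the cluster is rotated or sheared, while this counterexample disappears. So we ask: *if the shape of the cluster is arbitrary, but its position relative to the grid is generic, how small can the grid be?* The nodes themselves need not be generic. They may lie on any configuration of curves and surfaces.

**Interpolation on the algebraic torus.** The question leads to Hermite interpolation at one point of $(\mathbb C^*)^d$, with conditions given by a monomial ideal in logarithmic coordinates. The closest results we know are the interpolation estimates of Fischler [10], where the order of differentiation may depend on the direction, and the sharper ones of Fischler and Nakamaye [11] for powers of the maximal ideal. Gundlach [12] uses the same duality to study the standard monomials of lattice points in convex sets. We need an estimate for an arbitrary monomial ideal in terms of its colength alone.

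**Contributions.** Theorem 4.3 states that if $2N\ge d^{3d+2}n^{1/d}$, then for every $\mathcal X$ the grid $\mathcal G_N$ is exact for $g\mathcal X$, for almost every $g\in GL_d(\mathbb R)$. Equivalently, one may keep the cluster and perturb the sampling lattice by an arbitrarily small amount. The number of frequencies drops from $n^d$ to $O_d(n)$, which is the optimal order.

In the plane we obtain the sharp constant, using rotations only. By Theorem 5.2, if $n\le(N+1)(2N+1)$, then $\mathcal G_N$ is exact for all but finitely many rotations of any $\mathcal X$. Nodes in general position fail in every orientation once $n\ge(N+1)(2N+3)-1$. This determines the smallest admissible $N$ to within $1$. It also shows that general position, the best geometry for conditioning, is asymptotically the worst for the size of the grid.

Our results concern the exponents, and we do not estimate the constants multiplying $\epsilon^{2k}$. For $d\ge3$ we prove that rotations suffice only for a special class of clusters (Remark 4.4).

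**Organization of the paper.** Section 2 fixes notation. Section 3 gives a criterion for exactness and lower bounds on $N$. Section 4 treats all dimensions and Section 5 treats the plane. Section 6 contains examples, and two auxiliary lemmas are proved in the Appendix.

## 2 Preliminaries

Let $\Pi_k\subset\mathbb C[\omega_1,\dots,\omega_d]$ be the polynomials of degree at most $k$, and put $p_k=\dim\Pi_k=\binom{k+d}{d}$. As in [4], let
$$V_{\le k}=[x^\alpha]_{x\in\mathcal X,\,|\alpha|\le k},\qquad t_k=\operatorname{rank}V_{\le k}-\operatorname{rank}V_{\le k-1},\qquad t_0=1.$$
Let $k_1\le\dots\le k_n$ be the sequence in which each $k$ occurs $t_k$ times.

**Definition 2.1.** The set $\mathcal S$ is *exact* for $\mathcal X$ if the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $D_\epsilon(\mathcal X,\mathcal S)$ satisfy $\lambda_j\asymp\epsilon^{2k_j}$ as $\epsilon\to0$. It *determines* a space of polynomials if no nonzero element of the space vanishes on $\mathcal S$.

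**Definition 2.2** (de Boor and Ron [3]). For $c\in\mathbb C^{\mathcal X}$ let $\mathcal E_c(\omega)=\sum_xc_xe^{\langle\omega,x\rangle}$. The *least space* $\Pi_{\mathcal X}$ is the span of the lowest-degree homogeneous Taylor terms of the nonzero functions $\mathcal E_c$.

The function $\mathcal E_c$ vanishes to order at least $k$ at $0$ if and only if $V_{\le k-1}^Tc=0$. So the degree $k$ part of $\Pi_{\mathcal X}$ has dimension $t_k$. Derivatives of $\mathcal E_c$ have the same form, so $\Pi_{\mathcal X}$ is *D-invariant*, that is, closed under differentiation.

For $g\in GL_d(\mathbb C)$ and a polynomial space $P$, put $gP=\{\phi(g^T\omega):\phi\in P\}$. Then $\Pi_{g\mathcal X}=g\Pi_{\mathcal X}$ for real $g$. The space $P_\Lambda=\operatorname{span}\{\omega^\alpha:\alpha\in\Lambda\}$ is D-invariant precisely when $\Lambda\subset\mathbb Z_+^d$ is a *lower set*, meaning closed under decreasing coordinates.

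**Lemma 2.3.** *Suppose that $\mathcal S$ determines $gP_\Lambda$ for every lower set $\Lambda$ of size $n$. Let $P$ be a graded D-invariant space of dimension $n$. Let $\Delta(t)=\operatorname{diag}(t^{a_1},\dots,t^{a_d})$, where $a\in\mathbb Z^d$ gives distinct weights to the monomials of each degree occurring in $P$. Then $\mathcal S$ determines $g\Delta(t)P$ for all but finitely many $t\in\mathbb C^*$.*

*Proof.* Choose a homogeneous basis of $P$ whose monomials of lowest weight are distinct. As $t\to0$, the space $\Delta(t)P$ converges in the Grassmannian to the span of these monomials. A limit of D-invariant spaces is D-invariant, so this span is $P_\Lambda$ for a lower set $\Lambda$. Being determined by $\mathcal S$ is an open condition, so it holds for $g\Delta(t)P$ when $t$ is small. Hence some maximal minor of the evaluation matrix is a nonzero Laurent polynomial in $t$. ∎

We use the following standard duality. The ring $\mathcal O=\mathbb C[[x_1,\dots,x_d]]$ acts on polynomials in $\omega$ by $x_i=\partial/\partial\omega_i$, and we set $\langle F,\phi\rangle=(F\phi)(0)$. A finite-dimensional D-invariant space $P$ is then dual to $\mathcal O/I$, where $I$ is its annihilator.

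Put $z_i=e^{x_i}$. This identifies $\mathcal O$ with the completed local ring of $\mathbb G=(\mathbb C^*)^d$ at $\mathbf 1=(1,\dots,1)$. Taylor's formula gives $\langle z^\omega,\phi\rangle=\phi(\omega)$. Thus, for $\mathcal S\subset\mathbb Z^d$,
$$\mathcal S\text{ determines }P\iff\{z^\omega:\omega\in\mathcal S\}\text{ spans }\mathcal O/I.\tag{2.1}$$
Since $P$ is translation invariant, we may translate $\mathcal S$ freely.

Given $g$, introduce the coordinates $u=g^{-1}x$ and $\eta=g^T\omega$, so that $z^\omega=e^{\langle\eta,u\rangle}$. The annihilator of $gP_\Lambda$ is the monomial ideal
$$I_\Lambda=(u^\alpha:\alpha\notin\Lambda).$$
The derivations $\partial_a=\partial/\partial u_a=\sum_ig_{ia}z_i\,\partial/\partial z_i$ are commuting vector fields on $\mathbb G$. They satisfy $\partial_az^\omega=\eta_a(\omega)z^\omega$, so they do not raise the degree of a polynomial in $z$.

**Definition 2.4.** A matrix $g\in GL_d(\mathbb C)$ is *non-resonant* if, for every $1\le c<d$ and every choice of $c$ columns, the $c\times c$ minors in these columns are linearly independent over $\mathbb Q$.

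For example, a matrix with algebraically independent entries is non-resonant.

## 3 A criterion for exact scaling

The following is a reformulation of the determinant condition in [4, Corollary 3.5]. For the link between flat limits and least spaces, see also [22].

**Proposition 3.1.** *The set $\mathcal S$ is exact for $\mathcal X$ if and only if it determines $\Pi_{\mathcal X}$.*

*Proof.* Choose $c_1,\dots,c_n$ such that the lowest terms $\phi_j$ of $\mathcal E_{c_j}$ form a basis of $\Pi_{\mathcal X}$, with $\deg\phi_j=k_j$. The matrix $T=[c_1,\dots,c_n]$ is invertible. With $\Phi=[\phi_j(\omega)]_{\omega\in\mathcal S,\,j\le n}$ we have
$$U_\epsilon T=(\Phi+O(\epsilon))\operatorname{diag}\big((\imath\epsilon)^{k_1},\dots,(\imath\epsilon)^{k_n}\big).$$
If $\Phi$ is injective, the singular values of $U_\epsilon$ are comparable to those of the diagonal factor. Otherwise $\det\Phi^*\Phi=0$, so $\det D_\epsilon=o(\epsilon^{2\sum k_j})$ and $\mathcal S$ is not exact. ∎

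**Corollary 3.2.** *The grid $\mathcal G_N$ is exact for every set of $n$ nodes if and only if $2N+1\ge n$.*

*Proof.* We have $\Pi_{\mathcal X}\subset\Pi_{n-1}$, and $\mathcal G_N$ determines $\Pi_{2N}$. Conversely, for nodes on a coordinate axis, $U_\epsilon$ has at most $2N+1$ distinct rows. ∎

**Remark 3.3.** Take $d=2$, $N=2$ and seven nodes on a coordinate axis. The hypotheses of Lemmas 4.2 and 4.5 and Theorem 4.14 of [4] hold, but $D_\epsilon$ is singular. In the notation of that paper, $\operatorname{rank}W\ge n$ does not imply that $\tilde RW\tilde R^T$ is invertible. The upper bounds of [4], and its arguments with a positive definite $W$, are not affected by this example.

**Corollary 3.4.** *Let $\mathcal X$ be in general position, that is, $\operatorname{rank}V_{\le k}=\min(n,p_k)$ for all $k$. If $n>p_{2N+1}-d$, then $\mathcal G_N$ is not exact for $g\mathcal X$ for any $g\in GL_d(\mathbb R)$.*

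*Proof.* The space $\Pi_{g\mathcal X}\cap\Pi_{2N+1}$ has codimension less than $d$ in $\Pi_{2N+1}$. It therefore contains a nonzero combination of the $d$ polynomials $\prod_{|j|\le N}(\omega_i-j)$, all of which vanish on $\mathcal G_N$. ∎

## 4 Grids with $O(n)$ frequencies

Fix a non-resonant $g$. Degrees refer to the variables $z$ and to the embedding of $\mathbb G$ in projective space $\mathbf P^d$.

### 4.1 A Bézout inequality along curves

Let $Y\subset\mathbb G$ be an irreducible algebraic curve through $\mathbf 1$. For each branch $b$ of $Y$ at $\mathbf 1$, let $\operatorname{ord}_b$ be the order of vanishing in a local parameter of the branch, and put
$$v_b=(\operatorname{ord}_bu_1,\dots,\operatorname{ord}_bu_d).$$
The entries are positive, and they are finite by Lemma A.1. For $F=\sum F_\alpha u^\alpha$, put $v_b(F)=\min\{\langle v_b,\alpha\rangle:F_\alpha\ne0\}$. Then
$$\operatorname{ord}_b\partial^\alpha F\ge v_b(F)-\langle v_b,\alpha\rangle.\tag{4.1}$$
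By Bézout's theorem, a polynomial $G$ that does not vanish identically on $Y$ satisfies
$$\sum_b\operatorname{ord}_bG\le\deg G\cdot\deg Y.\tag{4.2}$$
The key point is that, with $v_b$ in place of $\operatorname{ord}_b$, such a bound also holds for polynomials that vanish on $Y$.

**Proposition 4.1.** *Every nonzero polynomial $F$ of degree at most $k$ satisfies*
$$\sum_bv_b(F)\le d^{3d}\,k\deg Y.$$

Step 1 below alternates Jacobian determinants and radicals, as in Kohn's algorithm [14]. Step 2 uses the differentiation and pigeonhole argument familiar from [6, 19].

*Proof.* Divide the branches into at most $d!$ classes according to the ordering of the entries of $v_b$. Since $d!\,(d^{2d}+1)\le d^{3d}$, it suffices to show for each nonempty class $\mathcal B$ that
$$\tau:=\sum_{b\in\mathcal B}v_b(F)-k\deg Y\le d^{2d}k\deg Y.\tag{4.3}$$
After relabelling, $v_{b,1}\le\dots\le v_{b,d}$ for all $b\in\mathcal B$. Put $w=\sum_{b\in\mathcal B}v_b$, so that $w_1\le\dots\le w_d$. Applying (4.2) to some $z_i-1$ gives $w_1\le\deg Y$.

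Let $\mathcal R$ be the local ring of $\mathbb G$ at the generic point of $Y$. It has dimension $d-1$, and its primes correspond to the irreducible subvarieties containing $Y$. We say that an ideal of $\mathcal R$ has *degree at most $s$* if it is generated by polynomials of degree at most $s$.

*Step 1. If $\mathcal R$ contains a proper radical ideal $\mathfrak a$ of height $h\ge1$ and degree at most $s$, then*
$$w_{h+1}\le d^{2(d-h)}s\deg Y.\tag{4.4}$$

Note that $s\ge1$. We use descending induction on $h$.

Let $W$ correspond to a minimal prime of $\mathfrak a$. Since $\mathfrak a$ is radical, the differentials of its generators span the conormal space at a general point of $W$. By Lemma A.1, the span of $\partial_1,\dots,\partial_h$ meets the tangent space there only in $0$. Hence, for general linear combinations $Q_1,\dots,Q_h$ of the generators, the polynomial
$$J=\det(\partial_aQ_l)_{a,l\le h}$$
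vanishes identically on none of the finitely many $W$. Its degree is at most $hs$.

Suppose first that $J|_Y\ne0$. Differentiating $Q_l=0$ along a branch $b\in\mathcal B$ gives $\sum_a(\partial_aQ_l)\,u_a'=0$. By Cramer's rule, $Ju_1'$ is a combination of $u_{h+1}',\dots,u_d'$ with coefficients regular on the branch. Thus $\operatorname{ord}_bJ\ge v_{b,h+1}-v_{b,1}$. Summing over $\mathcal B$ and using (4.2), we get
$$w_{h+1}\le w_1+hs\deg Y\le ds\deg Y.$$

Suppose next that $J|_Y=0$. Then $\mathfrak a+(J)$ is proper and has height greater than $h$. In particular, this case does not occur when $h=d-1$. Lemma A.2, with $W=Y$ and $m=1$, gives a proper radical ideal of height $h'>h$ and degree at most $d^2s$. By induction,
$$w_{h+1}\le w_{h'+1}\le d^{2(d-h')}d^2s\deg Y.$$
This proves (4.4).

*Step 2. Proof of (4.3).* Assume $\tau>0$. By (4.1) and (4.2), $\partial^\alpha F$ vanishes on $Y$ whenever $\langle w,\alpha\rangle<\tau$. So the ideals
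$$\mathfrak b_j=\big(\partial^\alpha F:\langle w,\alpha\rangle\le j\tau/d\big)\subset\mathcal R,\qquad j=0,\dots,d-1,$$
are nonzero and proper, and they have degree at most $k$. They form an increasing chain of $d$ ideals with heights in $\{1,\dots,d-1\}$. Hence two consecutive ones, $\mathfrak b_j$ and $\mathfrak b_{j+1}$, have the same height $c$.

Let $W\supseteq Y$ be an irreducible subvariety of codimension $c$ on which $\mathfrak b_{j+1}$ vanishes, and put $m=\tau/(dw_c)$. Applying at most $m$ of the derivations $\partial_1,\dots,\partial_c$ to a listed generator of $\mathfrak b_j$ gives an element of $\mathfrak b_{j+1}$. By Lemma A.1 these commuting fields are transversal to $W$ at a general point. Taylor expansion along their flows shows that $\mathfrak b_j$ vanishes to order at least $m$ along $W$.

By Lemma A.2, $\mathfrak b_j$ lies in a proper radical ideal of degree at most $dk/m=d^2kw_c/\tau$. Its height $h$ is at least $c$. Step 1 now gives
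$$w_c\le w_{h+1}\le d^{2(d-1)}\,\frac{d^2kw_c}{\tau}\,\deg Y.$$
Cancelling $w_c$ yields (4.3). ∎

### 4.2 Lower sets and the uniform grid

Let $A(k,d)=\{\omega\in\mathbb Z_+^d:|\omega|\le k\}$ be the scaled principal lattice of [4]. To pass from curves to interpolation we combine a vanishing theorem with Skoda's theorem, following Ein and Lazarsfeld [7].

**Theorem 4.2.** *Let $g$ be non-resonant and let $k\ge d^{3d+2}n^{1/d}$ be an integer. Then $A(k,d)$ determines $gP_\Lambda$ for every lower set $\Lambda$ of size $n$.*

*Proof.* Let $I=I_\Lambda$. Its multiplicity $e(I)$ is defined by $\dim\mathcal O/I^l\sim e(I)\,l^d/d!$. Lech's inequality [17] states that $e(I)\le d!\dim\mathcal O/I$. Hence $e(I)<d^dn$. Counting dimensions, for large $l$ there is a nonzero polynomial $F\in I^l$ of degree at most $dn^{1/d}l$.

For a branch $b$, put $\operatorname{ord}_bI=\min_{G\in I}\operatorname{ord}_bG$. Since $I$ is generated by monomials in $u$, we have $v_b(F)\ge l\operatorname{ord}_bI$. Proposition 4.1 then gives, for every irreducible curve $Y$ through $\mathbf 1$,
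$$\sum_b\operatorname{ord}_bI\le\sigma\deg Y,\qquad\sigma=d^{3d+1}n^{1/d}.\tag{4.5}$$

Let $\mathcal I$ be the ideal sheaf on $\mathbf P^d$ of the scheme supported at $\mathbf 1$ that $I$ defines. Take a log resolution $\mu:\widetilde{\mathbf P}\to\mathbf P^d$, an isomorphism away from $\mathbf 1$, with $\mathcal I\mathcal O_{\widetilde{\mathbf P}}=\mathcal O_{\widetilde{\mathbf P}}(-E)$. Let $H$ be the pullback of a hyperplane.

The class $\sigma H-E$ is nef. Indeed, $-E$ has nonnegative degree on contracted curves, and (4.5) covers the strict transforms of curves through $\mathbf 1$. All other curves miss $E$. Since $k\ge d\sigma$, the divisor $(k+d+1)H-dE$ is nef and big. The Kawamata–Viehweg theorem [16, Theorem 4.3.1] gives
$$H^1\big(\widetilde{\mathbf P},K_{\widetilde{\mathbf P}}+(k+d+1)H-dE\big)=0.$$
By the Leray sequence, $H^1(\mathbf P^d,\mathcal J(k))=0$, where $\mathcal J=\mu_*\mathcal O_{\widetilde{\mathbf P}}(K_{\widetilde{\mathbf P}/\mathbf P^d}-dE)$ is the multiplier ideal of $\mathcal I^d$.

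Thus the polynomials of degree at most $k$ map onto $\mathcal O_{\mathbf P^d}/\mathcal J$, which is supported at $\mathbf 1$. Skoda's theorem [16, Theorem 9.6.21] gives $\mathcal J\subset\mathcal I$, so they also map onto $\mathcal O/I$. Now apply (2.1). ∎

**Theorem 4.3.** *Let $\mathcal X\subset\mathbb R^d$ be any set of $n$ nodes, and let $2N\ge d^{3d+2}n^{1/d}$. For all $g\in GL_d(\mathbb R)$ outside a proper algebraic subset, $\mathcal G_N$ is exact for $g\mathcal X$. That is, for each $k$, exactly $t_k$ eigenvalues of $D_\epsilon(g\mathcal X,\mathcal G_N)$ are of order $\epsilon^{2k}$.*

*Proof.* The grid contains a translate of $A(2N,d)$. By Theorem 4.2 and Lemma 2.3, it determines $g\Pi_{\mathcal X}$ for at least one complex matrix $g$. So, for a basis $\phi_j$ of $\Pi_{\mathcal X}$, some $n\times n$ minor of $[\phi_j(g^T\omega)]_{\omega\in\mathcal G_N,\,j\le n}$ is a nonzero polynomial in $g$. It cannot vanish at all real matrices. Proposition 3.1 completes the proof. ∎

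The order $n^{1/d}$ cannot be improved, since exactness requires $(2N+1)^d\ge n$. We have not tried to optimize the constant.

**Remark 4.4.** Let $\mathcal X_0$ be the subset of a Cartesian product grid indexed by a lower set $\Lambda$, and let $\mathcal X=g_1\mathcal X_0$ with $g_1\in GL_d(\mathbb R)$. Tensor divided differences show that $\Pi_{\mathcal X}=g_1P_\Lambda$.

For almost every $r\in SO(d)$, the matrix $rg_1$ is non-resonant. Indeed, the orbit of a nonzero real decomposable $c$-vector spans $\bigwedge^c\mathbb R^d$, so each of the countably many rational relations defines a proper analytic subset of $SO(d)$. By Theorem 4.2, the conclusion of Theorem 4.3 therefore holds for almost every rotation of such a cluster. We do not know whether this is true for all clusters when $d\ge3$.

## 5 Rotated clusters in the plane

In this section $d=2$, so $p_{2N}=(N+1)(2N+1)$. Non-resonance means that both forms $\eta_1,\eta_2$ are injective on $\mathbb Z^2$.

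**Theorem 5.1.** *Let $g\in GL_2(\mathbb C)$ be non-resonant and $N\ge1$. Then $\mathcal G_N$ determines $gP_\Lambda$ for every lower set $\Lambda$ of size $n\le p_{2N}$.*

The first step of the proof is Reider's method [20], as extended to finite schemes in [2]. It shows that a polynomial vanishing on the grid satisfies a difference equation of low order. We then use the invariance of $I_\Lambda$ under $u_1\partial_1$ to force $\Lambda$ to be large.

*Proof.* Put $M=2N+2$ and $I=I_\Lambda$, so that $n\le(M^2-M)/2$.

We work on $\Sigma=\mathbf P^1\times\mathbf P^1$. Divisor classes are bidegrees, with $(a_1,a_2)\cdot(b_1,b_2)=a_1b_2+a_2b_1$, and a class is ample when both entries are positive. Let $K=(-2,-2)$ be the canonical class and let $L=(M,M)$. We identify $H^0(B)$ with the polynomials in $z$ of bidegree at most $B$. Write $\phi\perp B$ if $\langle G,\phi\rangle=0$ for all $G\in H^0(B)$. If $\phi\perp B$ and $G\in H^0(B')$, then $G\phi\perp B-B'$.

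Suppose the theorem fails. After translating the grid, we have a nonzero polynomial $\phi$ with $I\phi=0$ and $\phi\perp K+L$.

*Step 1. A difference equation.* The annihilator of $\phi$ defines a scheme $Z$ supported at $\mathbf 1$, of length $\ell_0=\dim\mathcal O\phi\le n$. It is Gorenstein of codimension two, and hence a local complete intersection [8, Chapter 21].

A subscheme of length $\ell_0-1$ corresponds to a submodule of $\mathcal O\phi$ of codimension one, which cannot contain $\phi$. A section of $K+L$ vanishing on that subscheme is orthogonal to the submodule and to $\phi$, so it vanishes on $Z$. This is the Cayley–Bacharach condition. By Serre's construction [13, Theorem 5.1.1], it gives a rank two vector bundle
$$0\to\mathcal O_\Sigma\to\mathcal V\to\mathcal I_Z(L)\to0.$$

We have $c_1(\mathcal V)^2-4c_2(\mathcal V)=2M^2-4\ell_0>0$. Under this inequality, Bogomolov's theorem [15, §4] provides an exact sequence
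$$0\to\mathcal O_\Sigma(L-D)\to\mathcal V\to\mathcal I_{Z'}(D)\to0,$$
where $Z'$ is finite and $R=L-2D$ has positive square and positive degree on ample classes. On $\Sigma$ this means that $R$ is ample.

Then $L-D$ is ample as well, so $\mathcal O_\Sigma(L-D)$ has no nonzero map to $\mathcal O_\Sigma$. Its map to $\mathcal I_Z(L)$ is therefore nonzero, and we may take $D$ to be an effective divisor containing $Z$. Computing $c_2$ gives
$$\ell_0\ge D\cdot(L-D)=\tfrac12(M^2-r_1r_2),\qquad R=(r_1,r_2).\tag{5.1}$$

Replace $D$ by a minimal effective subdivisor containing $Z$. This can only increase $r_1$ and $r_2$, so (5.1) persists. Both are positive even integers, and every component of $D$ now passes through $\mathbf 1$.

Let $F$ be the equation of $D$, so that $F\phi=0$. Choose an irreducible component $C=\{f=0\}$, of bidegree $(c_1,c_2)$ and multiplicity $m$. Write $F=f^mF'$ and $D=mC+D'$. For $j\ge1$, put
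$$\mathfrak d_j=\{G\in\mathcal O:GFf^{j-1}\in I+(Ff^j)\},\qquad\ell_j=\dim\mathcal O/\mathfrak d_j.$$
The $\ell_j$ are the dimensions of the successive quotients in the chain $I+(F)\supset I+(Ff)\supset\cdots$. Since $I+(F)$ annihilates $\phi$, we have $n\ge\ell_0+\sum_{j\ge1}\ell_j$. By (5.1), we reach a contradiction if, for some choice of $C$,
$$\sum_{j\ge1}\ell_j>\tfrac12(r_1r_2-M).\tag{5.2}$$

*Step 2. The curve $C$.* Let $\beta=\dim\mathcal O/(f,u_1)$, where $u_1,u_2$ are labelled so that this number is as small as possible. We need four facts.

(a) *$f$ does not divide $\partial_1f$.* Otherwise $\partial_1f$ would be a constant multiple of $f$. As $\eta_1$ is injective on $\mathbb Z^2$, $f$ would be a monomial, contrary to $f(\mathbf 1)=0$.

(b) *We have $\beta\le c_1c_2+c_1+c_2$, and $H^0(C)$ maps onto $\mathcal O/(f,u_1)$.* Modulo $u_1$, the $s=(c_1+1)(c_2+1)$ monomials in $H^0(C)$ are exponentials $e^{\eta_2(\omega)u_2}$ with distinct exponents. By the Vandermonde determinant they form a basis of $\mathcal O/(u_1,u_2^s)$. So $\beta<s$, and both claims follow.

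(c) *If $\min(c_1,c_2)\le1$, then $\beta=1$.* In this case $C$ has arithmetic genus zero, so it is smooth.

(d) *The polynomial $\psi=f^{m-1}F'\phi$ satisfies $\dim\mathcal O\psi\ge C\cdot(L-D)$.*

To prove (d), note that $\psi\ne0$ by minimality of $D$. Also $f\psi=0$ and $\psi\perp K+C+L-D$. So the annihilator of $\psi$ defines a subscheme $Z_C\subset C$ of length $\dim\mathcal O\psi$.

Since $H^1(K+L-D)=0$, the space $H^0(K+C+L-D)$ restricts onto $H^0(C,\omega_C(L-D))$, where $\omega_C$ is the dualizing sheaf. The latter space therefore does not map onto $\mathcal O_{Z_C}$. Hence $H^1(C,\mathcal I_{Z_C/C}\otimes\omega_C(L-D))\ne0$. Serre duality gives a nonzero map $\mathcal I_{Z_C/C}(L-D)\to\mathcal O_C$, which is injective because $C$ is integral. Comparing Euler characteristics gives (d).

*Step 3. A bound for every $\ell_j$.* The derivation $\xi=u_1\partial_1$ preserves the monomial ideal $I$. Applying it shows that, for $i\ge1$,
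$$Gf^i\in I+(f^{i+1})\quad\Longrightarrow\quad G\,(\xi f)\,f^{i-1}\in I+(f^i).$$
If $G\in\mathfrak d_j$, then $GF'f^{m+j-1}\in I+(f^{m+j})$. Using the implication $j$ times gives $GF'(\xi f)^jf^{m-1}\in I+(f^m)$. Multiply by $F'$ and apply the result to $\phi$. We obtain
$$GF'(\xi f)^j\,\psi=0\qquad\text{for all }G\in\mathfrak d_j.\tag{5.3}$$
Thus $\ell_j\ge\dim\mathcal OF'(\xi f)^j\psi$.

For any $Q\in\mathcal O$, the cyclic module $\mathcal O\psi/\mathcal OQ\psi$ is killed by $f$ and $Q$. Therefore
$$\dim\mathcal OQ\psi\ge\dim\mathcal O\psi-\dim\mathcal O/(f,Q).\tag{5.4}$$
For $Q=F'u_1^j(\partial_1f)^j$, fact (a) and Bézout's theorem bound the last term by $C\cdot D'+j\beta+jC^2$. Now use (d) and the identity $L-D-D'=R+mC$. Since $m\ge1$ and $C^2\ge0$, we get
$$\ell_j\ge C\cdot R-(j-1)C^2-j\beta.\tag{5.5}$$

*Step 4. A second bound for $\ell_1$.* We claim that every $G\in H^0(K+R)\cap\mathfrak d_1$ is divisible by $f$.

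Put $Q=GF'\,\partial_1f\in H^0(K+R+D'+C)$. By (5.3), $Q\psi$ is killed by $u_1$. It is also killed by $f$, so it defines a functional on $\mathcal O/(f,u_1)$. Subtracting bidegrees gives $Q\psi\perp mC$. By (b), $Q\psi=0$.

If $f\nmid G$, then (5.4) and Bézout's theorem give
$$\dim\mathcal O\psi\le C\cdot(K+R+D'+C)\le C\cdot(K+L-D)<C\cdot(L-D),$$
contrary to (d). This proves the claim.

If $r_i<c_i$ for some $i$, no nonzero element of $H^0(K+R)$ is divisible by $f$. In that case
$$\ell_1\ge\dim H^0(K+R)=(r_1-1)(r_2-1).\tag{5.6}$$

*Step 5. Proof of (5.2).* Suppose first that every component of $D$ has bidegree $(1,0)$ or $(0,1)$. By symmetry, assume $r_1\le r_2$. Then $r_1<M$, and we can choose $C$ of bidegree $(1,0)$. By (c) and (5.5), $\ell_j\ge r_2-j$. Hence
$$\sum_{j\ge1}\ell_j\ge\tfrac12r_2(r_2-1)\ge\tfrac12r_1(r_2-1)>\tfrac12(r_1r_2-M).$$

Otherwise choose $C$ with $c_1,c_2\ge1$. Since $R$ is ample, $M\ge2c_i+2$ for $i=1,2$. Put
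$$\rho=\frac{C\cdot R}{C^2}=\frac12\Big(\frac{r_1}{c_1}+\frac{r_2}{c_2}\Big).$$

If $\rho<1$, then (5.6) applies. Since $r_1,r_2\ge2$,
$$\ell_1\ge\tfrac12r_1r_2-1+\tfrac12(r_1-2)(r_2-2)\ge\tfrac12r_1r_2-1.$$
This gives (5.2), because $M\ge4$.

If $\rho\ge1$, choose an integer $j\ge1$ with $|\rho-2j|\le1$. Facts (b) and (c) give $\beta\le2c_1c_2=C^2$. The arithmetic–geometric mean inequality gives $\rho^2C^2\ge2r_1r_2$. Summing (5.5), we find
$$\sum_{i=1}^j\ell_i\ge(j\rho-j^2)C^2+\binom{j+1}2(C^2-\beta)\ge\frac{\rho^2-1}4C^2+C^2-\beta\ge\frac{r_1r_2}2+\frac32c_1c_2-\beta.$$
When $\min(c_1,c_2)=1$, we have $\beta=1$ and (5.2) follows. When $c_1,c_2\ge2$, we have $M\ge6$, and (b) gives
$$\tfrac32c_1c_2-\beta\ge\tfrac12(c_1-2)(c_2-2)-2>-\tfrac M2.$$
So (5.2) holds in every case. ∎

**Theorem 5.2.** *Let $N\ge1$, and let $\mathcal X\subset\mathbb R^2$ be any set of $n\le(N+1)(2N+1)$ nodes. Then $\mathcal G_N$ is exact for all but finitely many rotations of $\mathcal X$. If instead $n\ge(N+1)(2N+3)-1$ and $\mathcal X$ is in general position, then $\mathcal G_N$ is exact for no rotation of $\mathcal X$.*

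*Proof.* The matrix $g_0=\begin{pmatrix}1&1\\\imath&-\imath\end{pmatrix}$ is non-resonant. The rotation by $\theta$ equals $g_0\Delta(t)g_0^{-1}$, with $\Delta(t)=\operatorname{diag}(t,t^{-1})$ and $t=e^{-\imath\theta}$. The weights $(1,-1)$ separate the monomials of each degree.

By Theorem 5.1 and Lemma 2.3, applied to $P=g_0^{-1}\Pi_{\mathcal X}$, the grid determines $g_0\Delta(t)g_0^{-1}\Pi_{\mathcal X}$ for all but finitely many $t$. Proposition 3.1 gives the first claim. The second is Corollary 3.4. ∎

Let $N_0\ge1$ be the least integer with $p_{2N_0}\ge n$. By Theorem 5.2, the least $N$ that works for almost every rotation of every set of $n$ nodes is $N_0$ or $N_0-1$. The corresponding grid has $2n+O(\sqrt n)$ frequencies. The range $p_{2N}<n<p_{2N+1}-1$ remains open.

## 6 Examples

**Nodes on a line.** If the line has direction $v$, then $\Pi_{\mathcal X}$ is spanned by $\langle\omega,v\rangle^j$, $j<n$. The grid is exact precisely when $\langle\omega,v\rangle$ takes at least $n$ values on it. So exceptional rotations occur as soon as $n>2N+1$.

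**Nine generic nodes.** Take $d=2$ and $\mathcal S=\mathcal G_1$. Here $(t_k)=(1,2,3,3)$, so exactness would mean $\lambda_9\asymp\epsilon^6$. The matrix $U_\epsilon$ is square, and we can apply Proposition 3.1 with nodes and frequencies exchanged. The least space of $\mathcal G_1$ consists of the polynomials of degree at most two in each variable, and nine generic points determine it. The true multiplicities are therefore $(1,2,3,2,1)$, and $\lambda_9\asymp\epsilon^8$. A grid can thus worsen the exponent while leaving $D_\epsilon$ invertible.

**Regular polygons.** For the vertices of a regular $(2r+1)$-gon, discrete Fourier modes $c$ in Definition 2.2 show that $\Pi_{\mathcal X}$ is spanned by $(\omega_1\pm\imath\omega_2)^j$, $j\le r$. This space has the form $g_0P_\Lambda$. By Theorem 5.1, $\mathcal G_N$ is exact in *every* orientation when $2r+1\le p_{2N}$. Equivalently, a nonzero harmonic polynomial that vanishes on $\{-N,\dots,N\}^2$ has degree greater than $N^2+\frac32N$.

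## Appendix A. Auxiliary Lemmas

**Lemma A.1.** *Let $g$ be non-resonant, and let $W\subset\mathbb G$ be an irreducible subvariety of codimension $c$, with $1\le c<d$. At a general point of $W$, any $c$ of the fields $\partial_a$ span a complement to the tangent space.*

*Proof.* Write $dx_i=dz_i/z_i$. Contracting $dx_1\wedge\dots\wedge dx_d$ with the chosen fields gives a form $\theta=\sum_{|J|=d-c}\theta_J\,dx_J$. Up to sign, the $\theta_J$ are the minors in Definition 2.4. It suffices to show that $\theta$ does not vanish identically on the smooth locus of $W$.

Choose $J_0$ such that the projection of $W$ to the coordinates $z_i$, $i\in J_0$, is dominant and generically finite. It is a finite unramified covering over the complement of a hypersurface $\{Q=0\}$. Choose a real torus $\{|z_i|=\rho_i,\ i\in J_0\}$ on which one term of $Q$ dominates the sum of the others. Its preimage $\Gamma$ is a compact oriented manifold in the smooth locus of $W$.

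The numbers $(2\pi\imath)^{c-d}\int_\Gamma dx_J$ are integers, and the one for $J_0$ is nonzero. Since the $\theta_J$ are independent over $\mathbb Q$, we get $\int_\Gamma\theta\ne0$. ∎

The next lemma is a standard use of multiplier ideals, by a method going back to [9]. We keep the notation from the proof of Proposition 4.1.

**Lemma A.2.** *Let $\mathfrak b\subset\mathcal R$ be a nonzero ideal of degree at most $k$. Suppose that it vanishes to order at least $m>0$ along an irreducible subvariety $W\supseteq Y$. Then $\mathfrak b$ is contained in a proper radical ideal of $\mathcal R$ of degree at most $dk/m$.*

*Proof.* We may assume that $k$ is an integer. Homogenizing the generators in degree $k$ extends $\mathfrak b$ to an ideal sheaf on $\mathbf P^d$ with $\mathfrak b(k)$ globally generated.

On a log resolution of $\mathfrak b$, consider the prime divisors $E_i$ whose images contain $Y$ and along which $\mathfrak b$ has order $a_i>0$. Let $\kappa_i$ be their coefficients in the relative canonical divisor. Then $\gamma=\min_i(\kappa_i+1)/a_i$ is the log canonical threshold of $\mathfrak b$ at the generic point of $Y$. Blowing up $W$ shows that $\gamma\le\operatorname{codim}W/m\le d/m$.

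The multiplier ideal $\mathcal J=\mathcal J(\mathfrak b^\gamma)$ localizes to
$$\mathfrak a=\{G\in\mathcal R:\operatorname{ord}_{E_i}G\ge\lfloor\gamma a_i\rfloor-\kappa_i\text{ for all }i\}.$$
The integers on the right are at most $1$, and at least one equals $1$. So $\mathfrak a$ is the intersection of a nonempty family of primes, each containing $\mathfrak b$.

Nadel's theorem [16, Corollary 9.4.15] gives $H^i(\mathbf P^d,\mathcal J(l))=0$ whenever $i>0$ and $l+d+1>\gamma k$. Hence $\mathcal J$ is $\lfloor\gamma k\rfloor$-regular. By Mumford's theorem [16, Theorem 1.8.3], $\mathcal J(\lfloor\gamma k\rfloor)$ is globally generated. Thus $\mathfrak a$ has degree at most $\gamma k\le dk/m$. ∎

## References

1. S. Barthelmé, K. Usevich, Spectral properties of kernel matrices in the flat limit, *SIAM J. Matrix Anal. Appl.* 42 (2021).
2. M. Beltrametti, A. J. Sommese, Zero cycles and $k$th order embeddings of smooth projective surfaces, *Sympos. Math.* 32 (1991).
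3. C. de Boor, A. Ron, On multivariate polynomial interpolation, *Constr. Approx.* 6 (1990).
4. N. Diab, D. Batenkov, Spectral properties of infinitely smooth kernel matrices in the single cluster limit, with applications to multivariate super-resolution, arXiv:2407.10600.
5. N. Diab, D. Batenkov, Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem, arXiv:2610.24670.
6. L. Ein, O. Küchle, R. Lazarsfeld, Local positivity of ample line bundles, *J. Differential Geom.* 42 (1995).
7. L. Ein, R. Lazarsfeld, A geometric effective Nullstellensatz, *Invent. Math.* 137 (1999).
8. D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*, Springer, 1995.
9. H. Esnault, E. Viehweg, Sur une minoration du degré d'hypersurfaces s'annulant en certains points, *Math. Ann.* 263 (1983).
10. S. Fischler, Interpolation on algebraic groups, *Compos. Math.* 141 (2005).
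11. S. Fischler, M. Nakamaye, Seshadri constants and interpolation on commutative algebraic groups, arXiv:1205.4088.
12. F. Gundlach, Polynomials vanishing at lattice points in a convex set, arXiv:2107.05353.
13. D. Huybrechts, M. Lehn, *The Geometry of Moduli Spaces of Sheaves*, 2nd ed., Cambridge University Press, 2010.
14. J. J. Kohn, Subellipticity of the $\bar\partial$-Neumann problem on pseudo-convex domains: sufficient conditions, *Acta Math.* 142 (1979).
15. R. Lazarsfeld, Lectures on linear series, in *Complex Algebraic Geometry*, IAS/Park City Math. Ser. 3, AMS, 1997.
16. R. Lazarsfeld, *Positivity in Algebraic Geometry I, II*, Springer, 2004.
17. C. Lech, Note on multiplicities of ideals, *Ark. Mat.* 4 (1960).
18. W. Li, Nonharmonic multivariate Fourier transforms and matrices: condition numbers and hyperplane geometry, arXiv:2407.10313.
19. P. Philippon, Lemmes de zéros dans les groupes algébriques commutatifs, *Bull. Soc. Math. France* 114 (1986).
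20. I. Reider, Vector bundles of rank 2 and linear systems on algebraic surfaces, *Ann. of Math.* 127 (1988).
21. T. Sauer, Prony's method in several variables: symbolic solutions by universal interpolation, arXiv:1603.03944.
22. R. Schaback, Multivariate interpolation by polynomials and radial basis functions, *Constr. Approx.* 21 (2005).
23. K. Usevich, S. Barthelmé, Computing asymptotic eigenvectors and eigenvalues of perturbed symmetric matrices, arXiv:2407.17047.
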